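\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{On the Broadcast Channel with Degraded Message Sets and More Capable Receivers: A Sharp Secrecy Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the discrete memoryless broadcast channel (BC) in which nested confidential messages are sent to $K\ge2$ receivers, each more capable than a wiretapper. When the receivers are less noisy than the wiretapper, the secrecy rates obey a single-letter bound in which all receivers share one conditioning variable. We ask how much this less noisy formula can miss under the weaker ordering, and show that the answer is exactly a factor of $K$. For one confidential message and every fixed $m$, the supremum over these channels of the ratio between the secrecy capacity and the $m$-letter extension of the formula is $K$, the factor that time sharing already guarantees. For $K=2$, the formula equals the Chia--El Gamal lower bound on these channels. With $K$ nested messages, the factor $K$ persists even when the receivers form a more capable chain.

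Both results follow from a realization theorem. Up to scaling and an arbitrarily small error, the set of $m$-letter information advantages over the wiretapper can be any compact convex subset of the nonnegative orthant containing the origin, while long blocks fill the whole polytope allowed by the pairwise constraints. The alphabets are large and depend on $m$ and the accuracy. In addition, we give a channel with 8 inputs whose secrecy capacity is $5/4$ bits, against 1 bit from the formula. It disproves an outer bound stated by Choo and Wong.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{ signal} broadcast to several users also reaches parties for whom it was not meant. The rates at which it can be kept secret were found by Wyner \cite{wyner} for a degraded wiretapper, and by Csisz\'ar and K\"orner \cite{ck} for a general one. Their formula simplifies under the orderings of K\"orner and Marton \cite{km}. If the receiver is less noisy than the wiretapper, the secrecy capacity is $\max_{p(x)}[I(X;Y)-I(X;Z)]$. The same expression holds under the weaker condition that the receiver is more capable; see also Ozel and Ulukus \cite{ou}.

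Several legitimate receivers were considered by Khisti {\em et al.}~\cite{ktw} and Liang {\em et al.}~\cite{liang}. Chia and El Gamal \cite{chia} derived a lower bound for two receivers and one wiretapper, and showed that it is tight when both receivers are less noisy than the wiretapper. Choo and Wong \cite{cw} added secrecy to the 3-receiver BC with degraded message sets of Nair and El Gamal \cite{neg}. Both orderings appear in their work. They state a capacity result for less noisy receivers, and an outer bound of a similar form which assumes only that receiver 1 is more capable than the wiretapper.

Without secrecy, Nair and Xia \cite{nx} showed that superposition coding can be suboptimal for three receivers ordered by capability. The work closest to ours is that of Nair and Yazdanpanah \cite{ny}, who gave a 3-receiver BC with 2 degraded message sets on which two letters improve the superposition region. A two-letter improvement of Marton's bound, due to Huang, Liu and Liu, is discussed in \cite{ss}. Cross {\em et al.}~\cite{cls} classified the entropy formulas that can be proved additive by a standard decoupling argument. These works tell us that certain single-letter expressions fail. We know of no earlier determination of how much can be lost in secrecy rate.

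Our aim is to measure the difference between the two orderings used in \cite{cw}: {\em if less noisy is weakened to more capable, by what factor can the less noisy formula underestimate the secrecy capacity?} With one receiver the factor is 1. With $K$ receivers it is at most $K$, since they can be served one at a time. We show that $K$ cannot be improved, even if the formula is evaluated on any fixed number of letters. More generally, we show that the single-letter differences of mutual informations impose, in the worst case, only their pairwise constraints on long blocks.

In our construction, a receiver sees random hashes of nested parts of the input. The hash lengths depend on a random state, and the state distributions of the receivers differ by small shifts. The information carried by a block is then a minimum over cuts, and we arrange that this minimum can be any Lipschitz function of the states. On a short block, the shifts are small compared with the spread of the state, so their effects are nearly linear and the receivers must share the advantage. On a long block the spread averages out, and every receiver can have its full advantage at once. The ingredients are familiar: cut formulas for nested random codes, as in Slepian--Wolf coding \cite{sw} and Derrida's generalized random energy model \cite{derrida}, and McShane's formula for Lipschitz functions \cite{mcshane}. The final coding step uses the random binning method of Yassaee {\em et al.}~\cite{yag}.

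The rest of the paper proceeds as follows. Section \ref{model} gives the model, and Section \ref{results} states the results. Section \ref{inner} constructs the channel and proves the inner bounds. Section \ref{outer} proves the outer bounds and verifies the channel orderings. Section \ref{concl} concludes, and the Appendix treats the 8-input example.

\section{The BC with Degraded Message Sets and More Capable Receivers}\label{model}
All alphabets are finite and logarithms are to base 2. Sequences are written in boldface, with $\mathbf{X}^i=(X_1,\dots,X_i)$ and $\tilde{\mathbf{X}}^i=(X_i,\dots,X_n)$. Distances are in the maximum norm. Two sets are {\em $\epsilon$-close} if every point of either is within $\epsilon$ of the other.

The memoryless channel has input $X$, legitimate outputs $Y_1,\dots,Y_K$ with $K\ge2$, and wiretapper output $Z=Y_{K+1}$. We say that $Y_j$ is {\em more capable} than $Y_k$, written $Y_j\succeq Y_k$, if $I(X;Y_j)\ge I(X;Y_k)$ for all $p(x)$. It is {\em less noisy} if $I(U;Y_j)\ge I(U;Y_k)$ for all $p(u,x)$.

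A code of length $n$ consists of independent uniform messages $W_1,\dots,W_K$ of rates $R_1,\dots,R_K$, a stochastic encoder, and $K$ decoders. Receiver $j$ decodes $W_1,\dots,W_{K+1-j}$, whose total rate is
\[
S_j=R_1+\dots+R_{K+1-j}.
\]
Thus $S=(S_1,\dots,S_K)$ lies in $\mathcal S=\{S:S_1\ge\dots\ge S_K\ge0\}$. The secrecy capacity region $\mathcal C$ is the closure of the set of $S$ for which the error probability and $\frac1nI(W_1,\dots,W_K;\mathbf Z)$ can both tend to zero.

For $K=2$, these are the message sets of \cite{cw} with no common message. If only $W_1$ is sent, we have the Type 2 channel of \cite{cw}, with secrecy capacity
\[
C_s=\max\{R:(R,\dots,R)\in\mathcal C\}.
\]

For a distribution $p$ on $\mathcal X^n$, define the {\em advantage vector} $a(p)\in\mathbb R^K$ by
\[
a_j(p)=\tfrac1n\left[I(\mathbf X;\mathbf Y_j)-I(\mathbf X;\mathbf Z)\right].
\]
We always put $a_{K+1}=0$, and likewise for other vectors in $\mathbb R^K$. Let $\mathcal A_n$ be the convex hull of the advantage vectors of length $n$. Taking the convex hull amounts to conditioning all terms on one variable $U$. Product distributions give $\mathcal A_1\subseteq\mathcal A_n$. Let $\mathcal A_\infty$ be the closure of $\bigcup_n\mathcal A_n$, and define
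\begin{align*}
\mathcal O_n&=\{S\in\mathcal S:S_j\le a_j\text{ for all }j,\text{ for some }a\in\mathcal A_n\},\\
C^{(n)}&=\max_{a\in\mathcal A_n}\ \min_{j\le K}a_j .
\end{align*}
We call $\mathcal O_1$ and $C^{(1)}$ the {\em less noisy formula}, and $\mathcal O_m$ and $C^{(m)}$ its $m$-letter extension.

If every $Y_j\succeq Z$, then for any $(U,V)\to X\to(Y_j,Z)$,
\begin{equation}\label{prefix}
I(V;Y_j|U)-I(V;Z|U)\le I(X;Y_j|U)-I(X;Z|U),
\end{equation}
because the two sides differ by $I(X;Y_j|U,V)-I(X;Z|U,V)\ge0$. By Theorem \ref{thm1}(a) below, this also holds on blocks. Hence further auxiliary variables $V$, even different ones for different receivers, cannot enlarge $\mathcal O_m$. In particular, for $K=2$ the lower bound of \cite[Theorem 1]{chia}, applied to $m$ letters and divided by $m$, equals $C^{(m)}$ on these channels.

\section{Bounds to the Secrecy Capacity Region}\label{results}
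\subsection{The BC with $K$ Degraded Message Sets}
Let $C_j=\max_{a\in\mathcal A_1}a_j$. When $Y_j\succeq Z$, this is the secrecy capacity of receiver $j$ alone \cite{ck}. With the convention $0/0=0$, define
\[
\mathcal T=\Big\{S\in\mathcal S:\sum_jS_j/C_j\le1\Big\},\qquad
\mathcal B=\{S\in\mathcal S:S_j\le C_j\text{ for all }j\}.
\]
For a compact set $\mathcal F\subset\mathbb R^K$, define its {\em pairwise hull}
\[
\mathcal P(\mathcal F)=\Big\{g\in\mathbb R^K:g_j-g_k\le\max_{a\in\mathcal F}(a_j-a_k)\text{ for }1\le j,k\le K+1\Big\}.
\]
The first theorem collects what follows from standard arguments.

\begin{theorem}\label{thm1}
(a) For every channel, $\mathcal A_\infty\subseteq\mathcal P(\mathcal A_1)$.

(b) If every $Y_j\succeq Z$, then $\mathcal T\subseteq\mathcal O_1$ and
$\mathcal T\subseteq\mathcal C\subseteq\mathcal O_\infty\subseteq\mathcal B\subseteq K\mathcal T$.

(c) If every $Y_j$ is less noisy than $Z$, then $\mathcal C\subseteq\mathcal O_1$.
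\end{theorem}
\begin{IEEEproof}
See Section \ref{outer1}.
\end{IEEEproof}

Our main result shows that parts (a) and (b) are sharp, whatever the shape of the single-letter set.

\begin{theorem}\label{thm2}
Let $\mathcal F\subseteq[0,1]^K$ be compact and convex with $0\in\mathcal F$, and let $\gamma_j=\max_{a\in\mathcal F}a_j$. For every $m\ge1$ and $0<\epsilon\le1$, there are a discrete memoryless BC and a scale $b>0$ such that:
\begin{enumerate}
\item[(i)] $Y_j\succeq Z$ for every $j$, and $Y_j\succeq Y_k$ whenever $j<k$ and $a_j\ge a_k$ for all $a\in\mathcal F$;
\item[(ii)] $\mathcal A_n/b$ is $\epsilon$-close to $\mathcal F$ for every $n\le m$;
\item[(iii)] $\mathcal A_\infty/b$ is $\epsilon$-close to $\mathcal P(\mathcal F)$;
\item[(iv)] $\mathcal C$ contains every $S\in\mathcal S$ with $S_j\le b(\gamma_j-\epsilon)$ for all $j$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Section \ref{inner} gives the channel, part (iv), and the inner inclusions in (ii) and (iii). The outer inclusions are proved in Section \ref{outer2}, and part (i) in Section \ref{outer3}.
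\end{IEEEproof}

By (ii), $C_j\le b(\gamma_j+\epsilon)$. So when $\epsilon$ is small compared with every $\gamma_j$, part (iv) says that $\mathcal C$ nearly fills $\mathcal B$. Each receiver then obtains almost the secrecy rate it would have alone, subject only to the nesting of the messages.

\subsection{The Sharp Factor}
\begin{corollary}\label{cor1}
For every $K\ge2$ and $m\ge1$,
\[
\sup\frac{C_s}{C^{(m)}}=K,
\]
where the supremum is over channels with $C^{(m)}>0$ in which every $Y_j\succeq Z$.
\end{corollary}
\begin{IEEEproof}
Theorem \ref{thm1}(b) gives $C_s\le KC^{(1)}\le KC^{(m)}$. For the other direction, apply Theorem \ref{thm2} to the simplex $\mathcal F=\{a\ge0:\sum_ja_j\le1\}$. Then $|C^{(m)}/b-1/K|\le\epsilon$ and $C_s\ge b(1-\epsilon)$. Let $\epsilon\to0$.
\end{IEEEproof}

With nested messages, it does not help to order the legitimate receivers in the same way as their message sets.

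\begin{corollary}\label{cor2}
For every $m\ge1$ and $0<\kappa<K$, there is a channel with $Y_1\succeq\dots\succeq Y_K\succeq Z$ for which $\mathcal C\not\subseteq\kappa\,\mathcal O_m$.
\end{corollary}
\begin{IEEEproof}
Let $e_j$ denote the unit vectors and let $0<t<1$. Take for $\mathcal F$ the convex hull of $0$ and the points $t^{i-1}(e_1+\dots+e_i)$, $i\le K$. Then $a_1\ge\dots\ge a_K$ on $\mathcal F$, so (i) gives the ordering. Also $\gamma_j=t^{j-1}$, and $\sum_ja_j/\gamma_j\le1/(1-t)$ on $\mathcal F$.

Put $\sigma=\sum_j1/\gamma_j$ and take $\epsilon<\gamma_K$. By (ii), $\sum_jS_j/(b\gamma_j)\le1/(1-t)+\epsilon\sigma$ on $\mathcal O_m$. By (iv), this sum equals $K-\epsilon\sigma$ at a point of $\mathcal C$. Choose $t$ small, and then $\epsilon$ small.
\end{IEEEproof}

Theorem \ref{thm2} also identifies the balanced sums of mutual informations that are always additive.

\begin{corollary}\label{cor3}
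Let $\lambda\in\mathbb R^{K+1}$ be nonzero with $\sum_j\lambda_j=0$. The identity
\[
\max_{p(\mathbf x)}\sum_j\lambda_jI(\mathbf X;\mathbf Y_j)=n\max_{p(x)}\sum_j\lambda_jI(X;Y_j)
\]
holds for all $n$ and all channels if and only if $\lambda$ has exactly two nonzero entries.
\end{corollary}
\begin{IEEEproof}
Sufficiency follows from Theorem \ref{thm1}(a). For necessity, relabel so that $\lambda_{K+1}<0$. By (ii) and (iii), it suffices to find $\mathcal F$ such that $\sum_{j\le K}\lambda_jg_j$ has a larger maximum on $\mathcal P(\mathcal F)$ than on $\mathcal F$.

If $\lambda$ has at least two positive entries, take the simplex, whose pairwise hull is $[0,1]^K$. Otherwise we may assume $\lambda_1=1$ and $\lambda_2=-t$ with $0<t<1$. Take the convex hull of $0$, $e_1/2$ and $e_1+e_2$. Its pairwise hull contains $e_1+e_2/2$, and $1-t/2>\max\{1/2,1-t\}$.
\end{IEEEproof}

\subsection{A Small 3-Receiver BC}
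The channels of Theorem \ref{thm2} are large, but a gap appears already with three input bits. Let $X=(X_a,X_b,X_c)$, let $E$ be a fair bit drawn by the channel and shown to all receivers, and let
\begin{equation}\label{small}
Y_1=(X_a,\,X_c\oplus EX_b),\quad Y_2=(X_b,\,X_c\oplus EX_a),\quad
Z=\begin{cases}X_a,&E=0,\\X_b,&E=1.\end{cases}
\end{equation}

\begin{theorem}\label{thm3}
For the channel \eqref{small}, we have $Y_1\succeq Z$, $Y_2\succeq Z$, $C^{(1)}=1$ and $C_s=C^{(2)}=5/4$. Moreover, a deterministic code of rate $R_1=2$ with zero error has equivocation rate $\frac1nH(W_1|\mathbf Z)=5/4$.
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

The outer bound in \cite[Theorem 2]{cw} assumes $Y_1\succeq Z$. Its constraints on the equivocation rates include
\[
R_{1e}\le I(U_2;Y_2|U_1)-I(U_2;Z|U_1),\qquad
R_{1e}+R_{2e}\le I(X;Y_1|U_1)-I(X;Z|U_1).
\]
If also $Y_2\succeq Z$, then \eqref{prefix} shows that these imply $R_{1e}\le C^{(1)}$. Hence that outer bound is false as stated, also for the deterministic encoders defined in \cite{cw}. Its proof treats the future outputs of different receivers as interchangeable (Relations 1--3 there), which is not valid in general. Our example does not concern the less noisy result of \cite{cw}.

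\section{Inner Bound for the BC with More Capable Receivers}\label{inner}
\subsection{Construction of the Channel}
Fix $\mathcal F$, $m$ and $\epsilon$ as in Theorem \ref{thm2}. Let $e_1,\dots,e_K$ be the unit vectors, put $e_{K+1}=0$, and let
\[
d(z)=\max_{a\in\mathcal F}\langle a,z\rangle,\qquad z\in\mathbb R^K.
\]
This function is positively homogeneous and subadditive. It satisfies $0\le d(z)\le\|z\|_1$, $d(e_j)=\gamma_j$ and $d(-e_j)=0$. We call a function $u$ of $\theta=(\theta_1,\dots,\theta_n)$, with $\theta_t\in\mathbb Z^K$, {\em admissible} if
\[
u(\theta)-u(\theta')\le\sum_{t=1}^nd(\theta_t-\theta_t')
\]
throughout its domain. Constants are admissible, and so are minima and averages of admissible functions.

\underline{Parameters:} We choose $N$, $r$, $\delta$ and $b$ in this order.
\begin{enumerate}
\item The compact convex sets
\begin{equation}\label{FN}
\mathcal F_N=\left\{g\in[0,1]^K:\langle g,z\rangle\le d(z)+m\|z\|_1^2/N\text{ for all }z\in\mathbb Z^K\right\}
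\end{equation}
decrease with $N$. Their intersection is $\mathcal F$, by the homogeneity and continuity of $d$. Fix an integer $N\ge1$ such that $\mathcal F_N$ is $\epsilon/4$-close to $\mathcal F$. Put $\Theta=\{0,\dots,N\}^K$ and $B=KN+1$.
\item Fix an integer $r\ge m$ such that $\rho\triangleq KN/\sqrt r\le\epsilon^2/(16KB)$. Put
\[
M=|\Theta|^r,\qquad\beta=2rB(M+1),\qquad\Gamma=1+\log(M+2).
\]
\item Fix $\delta>0$ small, and then a positive integer $b$ large, so that
\begin{align}
\eta\triangleq\Gamma/b+rK\beta\delta&\le\epsilon/(40K),\label{eta}\\
2^{-b}\big(1+(b+2)2^{2\Gamma/\delta}\big)&\le\delta.\label{blarge}
\end{align}
\end{enumerate}
Let $T,T_1,T_2,\dots$ be independent and uniform on $\{0,\dots,N-1\}^K$, with mean $\mu$. Bounding the variance of each coordinate gives
\begin{equation}\label{lln}
\E\|\bar T\|_1\le\rho,\qquad\text{where }\bar T=\frac1r\sum_{i=1}^r(T_i-\mu).
\end{equation}
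We write $\mathbf T+z$ for $(T_1+z,\dots,T_n+z)$.

On $\Theta^r$, define the admissible function
\[
h_*(\theta)=d\Big(\sum_{i=1}^r(\theta_i-\mu)\Big)\in[0,rKN].
\]
List the elements of $\Theta^r$ as $\tau_1,\dots,\tau_M$ in nondecreasing order of $h_*$, and write $\tau_l=(\tau_{l,1},\dots,\tau_{l,r})$.

\underline{Input:} The input is $X=(Q,D)$. The {\em mode} $Q$ lies in $\{1,\dots,r\}$. The {\em data word} $D=(D_1,\dots,D_{M+1})$ consists of layers of $2brB$ bits each, so it has $\beta b$ bits. We write $D_{\le l}$ for its first $l$ layers.

\underline{Hashing in state $\theta$:} For a mode $q$ and $\theta\in\mathbb Z^K$, put
\[
c_l(q,\theta)=\begin{cases}
(M+2)B,&l=0,\\
(M+1-l)B+d(\theta-\tau_{l,q}),&1\le l\le M,\\
0,&l=M+1.
\end{cases}
\]
Each $c_l(q,\cdot)$ is admissible. For $\theta\in\Theta$ we have $0\le d(\theta-\tau_{l,q})\le B-1$, and so $c_{l-1}-c_l\ge1$.

In state $\theta\in\Theta$, the channel draws independent uniform binary matrices $\Lambda_1,\dots,\Lambda_{M+1}$, where $\Lambda_l$ has $\lceil bc_{l-1}(Q,\theta)\rceil-\lceil bc_l(Q,\theta)\rceil\ge b$ rows. It outputs $Q$, $\theta$, the matrices $\Lambda$, and the hashes
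\[
O=(\Lambda_1D_{\le1},\dots,\Lambda_{M+1}D_{\le M+1}),
\]
computed modulo 2. The hashes with index greater than $l$ have $\lceil bc_l(Q,\theta)\rceil$ bits in total.

\underline{Outputs:} For $j=1,\dots,K+1$, let $\bar Y_j$ be the output of this procedure in the random state $T+e_j$. Receiver $j$ observes
\begin{equation}\label{outputs}
Y_j=\begin{cases}
\bar Y_j&\text{with probability }1-K\delta,\\
(Q,D)&\text{with probability }(K+1-j)\delta,\\
Q&\text{with probability }(j-1)\delta,
\end{cases}
\end{equation}
and is told which case occurred. All random choices are independent across receivers and channel uses. We call the last two cases {\em exceptional}. Their only purpose is to make the orderings in (i) exact.

\subsection{Calculation of the Mutual Informations}\label{calc}
Fix modes $q_1,\dots,q_n$ and an arbitrary joint distribution $p$ of the data words $\mathbf D=(D^{(1)},\dots,D^{(n)})$. For a {\em cut} $\mathbf l\in\{0,\dots,M+1\}^n$, let $\mathbf D_{\le\mathbf l}=(D^{(1)}_{\le l_1},\dots,D^{(n)}_{\le l_n})$. The function
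\begin{equation}\label{udef}
u(\theta)=\E\min_{\mathbf l}\Big[\frac1b\log\frac1{p(\mathbf D_{\le\mathbf l})}+\sum_{t=1}^nc_{l_t}(q_t,\theta_t)\Big]
\end{equation}
is admissible on $(\mathbb Z^K)^n$.

\begin{lemma}\label{lem1}
If the states are fixed at $\theta\in\Theta^n$, then $|H(\mathbf O|\boldsymbol\Lambda)-bu(\theta)|\le n\Gamma$.
\end{lemma}
\begin{IEEEproof}
Put $k(\mathbf l)=\sum_t\lceil bc_{l_t}(q_t,\theta_t)\rceil$. For a value $x$ of $\mathbf D$ in the support of $p$, put
\[
J(x)=\min_{\mathbf l}\left[-\log p(x_{\le\mathbf l})+k(\mathbf l)\right].
\]
Then $0\le\E J(\mathbf D)-bu(\theta)\le n$. It remains to show that $H(\mathbf O|\boldsymbol\Lambda)$ is within $n\log(M+2)$ of $\E J(\mathbf D)$. Let $o(x)$ denote the hashes of $x$.

For the upper bound, fix the matrices. Let $\nu_{\mathbf l}$ be the distribution under which the hashes up to the cut $\mathbf l$ have their true joint distribution, and the other $k(\mathbf l)$ bits are independent and uniform. Then $\nu_{\mathbf l}(o(x))\ge p(x_{\le\mathbf l})2^{-k(\mathbf l)}$. The average $\nu$ over all cuts therefore satisfies $\nu(o(x))\ge(M+2)^{-n}2^{-J(x)}$. The bound follows from $H(\mathbf O)\le-\E\log\nu(\mathbf O)$.

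For the lower bound, fix $x$. Suppose that, for each $t$, the longest common prefix of the $t$th words of $x$ and $x'$ has $l_t$ layers. Then $o(x')=o(x)$ with probability $2^{-k(\mathbf l)}$ over the matrices. Summing over $x'$ gives
\[
\E_{\boldsymbol\Lambda}\Pr\{\mathbf O=o(x)\,|\,\boldsymbol\Lambda\}
\le\sum_{\mathbf l}p(x_{\le\mathbf l})2^{-k(\mathbf l)}\le(M+2)^n2^{-J(x)}.
\]
Apply Jensen's inequality to $-\log$, and average over $x$.
\end{IEEEproof}

A block of length $n$ contains an exceptional output with probability at most $nK\delta$, and its data carry at most $n\beta b$ bits. Hence, for $n\le r$ and fixed modes,
\begin{equation}\label{info}
\left|I(\mathbf X;\mathbf Y_j)-b\,\E u(\mathbf T+e_j)\right|\le n\Gamma+n^2K\delta\beta b\le nb\eta,\qquad j\le K+1.
\end{equation}
The next lemma shows that, up to a constant, every admissible function arises in this way.

\begin{lemma}\label{lem2}
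Let $n\le r$, and let $h:\Theta^n\to[0,nKN]$ be admissible. There is a distribution $p$ on $\mathcal X^n$ such that, for all $j\le K$,
\[
\Big|\frac{a_j(p)}b-\frac1n\E\left[h(\mathbf T+e_j)-h(\mathbf T)\right]\Big|\le4\eta.
\]
\end{lemma}
\begin{IEEEproof}
Write $h(\tau_l)$ for $h(\tau_{l,1},\dots,\tau_{l,n})$. Put $w_0=0$, $w_{M+1}=(M+2)nB$, and
\[
w_l=lnB+h(\tau_l),\qquad1\le l\le M.
\]
Every increment $w_l-w_{l-1}$ lies in $[0,2nB]$. We may therefore fill layer $D_l$ with $\lceil bw_l\rceil-\lceil bw_{l-1}\rceil$ independent fair bits, followed by zeros. Send this same word in $n$ different modes:
\[
X_t=(t,D),\qquad t=1,\dots,n.
\]
For this input, $-\log p(\mathbf D_{\le\mathbf l})=\lceil bw_{\max_tl_t}\rceil$. For states in $\Theta$, $c_l$ decreases with $l$, so the minimum in \eqref{udef} is attained with all $l_t$ equal. Thus $u(\theta)$ is within $1/b$ of $\min_lv_l(\theta)$, where $v_l(\theta)=w_l+\sum_tc_l(t,\theta_t)$. Explicitly, $v_0=v_{M+1}=(M+2)nB$ and
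\begin{equation}\label{vl}
v_l(\theta)=(M+1)nB+h(\tau_l)+\sum_{t=1}^nd(\theta_t-\tau_{l,t}),\qquad1\le l\le M.
\end{equation}
By admissibility, \eqref{vl} is at least $(M+1)nB+h(\theta)$, with equality when $\tau_l$ begins with $\theta$. Since $h<nB$, we obtain
\begin{equation}\label{minv}
\min_lv_l(\theta)=(M+1)nB+h(\theta).
\end{equation}
Now subtract the instances of \eqref{info} for $j$ and $K+1$, using $1/b\le\eta$.
\end{IEEEproof}

We can now prove the inner inclusions in (ii) and (iii). For $a\in\mathcal F$, take $n=1$ and $h(\theta)=\langle a,\theta\rangle$. Lemma \ref{lem2} gives a point of $\mathcal A_1/b$ within $4\eta\le\epsilon$ of $a$. This point lies in every $\mathcal A_n/b$.

For $g\in\mathcal P(\mathcal F)$, let
\[
\phi(z)=\min_{k\le K+1}\left[g_k+d(z-e_k)\right].
\]
Then $\phi(z)-\phi(z')\le d(z-z')$, and the definition of $\mathcal P(\mathcal F)$ gives $\phi(e_j)=g_j$ for $j\le K+1$. The function $r\phi\big(\frac1r\sum_i(\theta_i-\mu)\big)$ is admissible on $\Theta^r$. After subtracting its minimum, it takes values in $[0,rKN]$, and we use it as $h$. By \eqref{lln}, $|\E\phi(\bar T+e_j)-g_j|\le\rho$. Lemma \ref{lem2} thus gives a point of $\mathcal A_r/b$ within $2\rho+4\eta\le\epsilon$ of $g$.

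\subsection{Proof of Achievability for the Degraded Message Sets}
Let $S$ be as in (iv), and put $s_j=S_j/b+\epsilon/2\le\gamma_j-\epsilon/2$. We use the input from the proof of Lemma \ref{lem2}, with $n=r$ and $h=h_*$.

Let $\ell_j$ be the least $l$ with $h_*(\tau_l)\ge rs_j$, or $M+1$ if there is none. Put $V_j=D_{\le\ell_j}$. Since $s_1\ge\dots\ge s_K$, each $V_{j+1}$ is a function of $V_j$.

\underline{Equivocation calculation:} For fixed states $\theta\in\Theta^r$,
\[
H(V_j|\mathbf O,\boldsymbol\Lambda)=H(V_j)+H(\mathbf O|V_j,\boldsymbol\Lambda)-H(\mathbf O|\boldsymbol\Lambda).
\]
Apply Lemma \ref{lem1} to the distribution of $D$ given $V_j$. The prefixes shorter than $\ell_j$ are then known, so the first two terms together are within $r\Gamma+1$ of $b\min_{l\ge\ell_j}v_l(\theta)$. The last entropy is within $r\Gamma+1$ of $b\min_lv_l(\theta)$. Put
\[
\Delta_j(\theta)=\min_{l\ge\ell_j}v_l(\theta)-\min_lv_l(\theta).
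\]
Averaging over the states and allowing for exceptional outputs, we obtain for every $k\le K+1$
\begin{equation}\label{equiv}
\left|H(V_j|\mathbf Y_k)-b\,\E\Delta_j(\mathbf T+e_k)\right|\le2(r\Gamma+1)+rK\delta\beta b\le4rb\eta.
\end{equation}

Consider first the wiretapper. By \eqref{vl} and the order of the $\tau_l$, we have $v_l\ge(M+1)rB+rs_j$ for all $l\ge\ell_j$. This includes $l=M+1$, since $s_j\le B$. By \eqref{minv}, $\Delta_j(\theta)\ge rs_j-h_*(\theta)$. Since $\E h_*(\mathbf T)\le r\rho$,
\begin{equation}\label{eve}
H(V_j|\mathbf Z)\ge rb(s_j-\rho-4\eta).
\end{equation}

Consider next receiver $j$. The cut $M+1$ shows that $\Delta_j\le rB$. If $h_*(\theta)\ge rs_j$, then $\theta=\tau_l$ for some $l\ge\ell_j$, and so $\Delta_j(\theta)=0$. Moreover,
\[
h_*(\mathbf T+e_j)=r\,d(e_j+\bar T)\ge r\left(\gamma_j-\|\bar T\|_1\right).
\]
By Markov's inequality, $h_*(\mathbf T+e_j)<rs_j$ with probability at most $2\rho/\epsilon$. Hence
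\begin{equation}\label{bob}
H(V_j|\mathbf Y_j)<rb\xi,\qquad\text{where }\xi=2B\rho/\epsilon+5\eta.
\end{equation}
Our choice of parameters gives $K\xi\le\epsilon/4$ and $\rho+4\eta<\epsilon/4$. Thus \eqref{eve} implies
\begin{equation}\label{room}
rS_j+Krb\xi<H(V_j|\mathbf Z).
\end{equation}

\underline{Codebook generation:} Take $L$ independent copies of this block of $r$ letters. For each $j$, assign to every value of $V_j^L$ two independent uniform bin indices. The first is $W_{K+1-j}$, of rate $rR_{K+1-j}$ per block. The second is $F_j$, of rate $rb\xi$ per block. Write $W$ and $F$ for the two collections of indices.

We use \cite[Theorem 1]{yag}, which states the following. Suppose that, for every nonempty set $\mathcal J$, the total binning rate of the sources $V_j$, $j\in\mathcal J$, is less than $H((V_j)_{j\in\mathcal J}|\mathbf Z)$. Then, as $L\to\infty$, the bin indices become uniform and independent of $\mathbf Z^L$, in total variation averaged over the binning. Here, if $j=\min\mathcal J$, that entropy is $H(V_j|\mathbf Z)$ and the total rate is at most $rS_j+Krb\xi$. So the condition holds by \eqref{room}.

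\underline{Decoding:} By \eqref{bob} and the Slepian--Wolf theorem \cite{sw}, receiver $j$ recovers $V_j^L$ from $F_j$ and its output with vanishing error probability. It then computes $V_{j+1}^L,\dots,V_K^L$, and from these $W_1,\dots,W_{K+1-j}$. Fix binnings for which both the error probability and the total variation distance tend to zero.

\underline{Encoding:} Choose $(W,F)$ uniformly, and draw $D^L$ from its conditional distribution given these indices, or arbitrarily if they have probability zero. This changes the joint distribution of all the variables by $o(1)$ in total variation. By averaging, there is a value $f$ such that, given $F=f$, the error probability is $o(1)$ and the distribution of $(W,\mathbf Z^L)$ is within $o(1)$ of a product distribution. Make $f$ part of the code. The message $W$ is uniform and has $O(L)$ bits, so $I(W;\mathbf Z^L)=o(L)$. This proves (iv).

\section{Outer Bounds for the BC with More Capable Receivers}\label{outer}
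\subsection{Proof of Theorem \ref{thm1}}\label{outer1}
Replace the outputs of receiver $j$ by those of receiver $k$, one position at a time. This gives the identity underlying \cite{km,ck}:
\begin{equation}\label{hybrid}
I(\mathbf X;\mathbf Y_j)-I(\mathbf X;\mathbf Y_k)=\sum_{i=1}^n\left[I(X_i;Y_{j,i}|U_i)-I(X_i;Y_{k,i}|U_i)\right],
\end{equation}
where $U_i=(\mathbf Y_k^{i-1},\tilde{\mathbf Y}_j^{i+1})$ and $U_i\to X_i\to(Y_{j,i},Y_{k,i})$. Each term is at most $\max_{a\in\mathcal A_1}(a_j-a_k)$, which proves (a).

For (b), let $W_{(j)}$ denote the messages decoded by receiver $j$. By Fano's inequality, secrecy, and \eqref{prefix} on blocks,
\[
nS_j\le I(W_{(j)};\mathbf Y_j)-I(W_{(j)};\mathbf Z)+o(n)\le na_j(p)+o(n),
\]
where $p$ is the input distribution of the code. Thus $\mathcal C\subseteq\mathcal O_\infty$. Part (a) gives $\mathcal O_\infty\subseteq\mathcal B$, and $\mathcal B\subseteq K\mathcal T$ is immediate.

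To achieve $S\in\mathcal T$, send $W_{(j)}$ to receiver $j$ by a wiretap code in a fraction $S_j/C_j$ of the time, with independent randomization in the $K$ slots. The wiretapper's observations in the slots are independent given the messages, so the leakage is at most the sum of the $K$ leakages. The same fractions, applied to the maximizers of the $a_j$, show that $\mathcal T\subseteq\mathcal O_1$, since all advantages are nonnegative.

For (c), take $k=K+1$ in \eqref{hybrid}. Deleting $\tilde{\mathbf Y}_j^{i+1}$ from $U_i$ increases the $i$th term by
\[
I(\tilde{\mathbf Y}_j^{i+1};Y_{j,i}|\mathbf Z^{i-1})-I(\tilde{\mathbf Y}_j^{i+1};Z_i|\mathbf Z^{i-1}),
\]
which is nonnegative when $Y_j$ is less noisy than $Z$. The remaining variable $\mathbf Z^{i-1}$ is the same for all $j$. Hence $\mathcal O_\infty=\mathcal O_1$.

\subsection{Proof of the Outer Inclusions in Theorem \ref{thm2}}\label{outer2}
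Let $n\le m$, and let $p$ be any distribution on $\mathcal X^n$. Every receiver sees the modes, so their entropy cancels in $a(p)$. Thus $a(p)$ is a convex combination of advantage vectors with fixed modes. For fixed modes, \eqref{info} shows that $a(p)/b$ is within $2\eta$ of the vector $g$ given by
\[
g_j=\psi(e_j)-\psi(0),\qquad\psi(z)=\tfrac1n\E u(\mathbf T+z),\quad z\in\mathbb Z^K.
\]
We claim that $g\in\mathcal F_N$.

By admissibility, the function $\theta\mapsto\frac1n[u(\theta_1+e_j,\dots,\theta_n+e_j)-u(\theta)]$ takes values in $[0,1]$. In particular, $g\in[0,1]^K$. The total variation distance between $\mathbf T+z$ and $\mathbf T$ is at most $n\|z\|_1/N$, and so
\[
\left|\psi(z+e_j)-\psi(z)-g_j\right|\le m\|z\|_1/N.
\]
Sum this estimate along a shortest lattice path from $0$ to $z$. Using admissibility once more, we get
\[
\langle g,z\rangle\le\psi(z)-\psi(0)+m\|z\|_1^2/N\le d(z)+m\|z\|_1^2/N.
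\]
This is the condition in \eqref{FN}. Since $\mathcal F$ is convex, every point of $\mathcal A_n/b$ lies within $\epsilon/4+2\eta\le\epsilon/2$ of $\mathcal F$. This completes (ii).

For (iii), let $g\in\mathcal A_\infty/b$. The case $n=1$ just proved and Theorem \ref{thm1}(a) give $g_j-g_k\le d(e_j-e_k)+\epsilon$ for all $j,k\le K+1$. Put
\[
g_j'=\min_{k\le K+1}\left[g_k+d(e_j-e_k)\right],\qquad j\le K+1.
\]
Then $g_j-\epsilon\le g_j'\le g_j$, and $g_j'-g_k'\le d(e_j-e_k)$ by subadditivity. The vector with entries $g_j'-g_{K+1}'$ therefore belongs to $\mathcal P(\mathcal F)$ and is within $\epsilon$ of $g$.

\subsection{Proof of the More Capable Conditions}\label{outer3}
Let $j<k\le K+1$, with $a_j\ge a_k$ on $\mathcal F$. This always holds when $k=K+1$. Then $d(e_k-e_j)=0$, so $u(T+e_k)\le u(T+e_j)$ for every admissible $u$.

As before, we may fix the mode. For a distribution $p$ of one data word, put
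\[
G(p)=I(D;\bar Y_k)-I(D;\bar Y_j).
\]
Lemma \ref{lem1} gives $G(p)\le2\Gamma$. An additive error does not suffice for inputs of small entropy, so we prove the stronger statement
\begin{equation}\label{mult}
G(p)\le\delta H(p)
\end{equation}
by induction on the size of the support of $p$.

It is clear for a point mass, and also when $H(p)\ge2\Gamma/\delta$. Otherwise, a most likely word $x$ has probability
\[
1-\pi\ge2^{-H(p)}>2^{-2\Gamma/\delta},\qquad\pi>0.
\]
Let $A$ be the indicator of $D\ne x$, and let $p'$ be the distribution of $D$ given $A=1$. The chain rule gives
\begin{equation}\label{chain}
G(p)\le H(A|\bar Y_j)+\pi G(p').
\end{equation}
The receiver can guess $A=0$ exactly when the last hash equals $\Lambda_{M+1}x$. This hash has at least $b$ bits, so the guess is wrong with probability at most $\pi2^{-b}$. By Fano's inequality and the bound $t\log(4/t)$ on the binary entropy of $t$,
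\[
H(A|\bar Y_j)\le\pi2^{-b}\Big(\log\frac1\pi+b+2\Big)\stackrel{(a)}{\le}\delta\,\pi\log\frac1\pi\le\delta H(A),
\]
where (a) follows from $\log(1/\pi)\ge1-\pi>2^{-2\Gamma/\delta}$ and \eqref{blarge}. By induction, \eqref{chain} is at most $\delta[H(A)+\pi H(p')]=\delta H(p)$. This proves \eqref{mult}.

Finally, \eqref{outputs} gives
\[
I(D;Y_j)-I(D;Y_k)=(k-j)\delta H(p)-(1-K\delta)G(p)\ge0.
\]
Thus $Y_j\succeq Y_k$, and the proof of Theorem \ref{thm2} is complete.

\section{Conclusion}\label{concl}
We have compared the less noisy and more capable conditions for the BC with $K$ legitimate receivers and nested confidential messages. The two conditions give the same secrecy formula for one receiver. For $K$ more capable receivers, the worst-case ratio between the secrecy capacity and that formula is exactly $K$, and no fixed block length reduces it. With nested messages, the same factor occurs in a more capable chain. The reason is that the single-letter set of advantages guarantees only its pairwise constraints on long blocks.

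The factor $K$ is a supremum over channels, and our alphabets grow very quickly with $m$ and $1/\epsilon$. We have not determined the largest ratio for a given input alphabet, nor the largest ratio when one of two receivers is less noisy than the wiretapper and the other is only more capable.

\appendix
Here we prove Theorem \ref{thm3}. For every input distribution of the channel \eqref{small},
\begin{align*}
I(X;Z)&=\tfrac12H(X_a)+\tfrac12H(X_b),\\
I(X;Y_1)&=H(X_a)+\tfrac12H(X_c|X_a)+\tfrac12H(X_c\oplus X_b|X_a)\\
&\ge H(X_a)+\tfrac12H(X_b|X_a)\ge I(X;Z).
\end{align*}
So $Y_1\succeq Z$, and by symmetry $Y_2\succeq Z$. Also $I(X;Y_1)\le H(X_a)+1$ and $I(X;Y_2)\le H(X_b)+1$, so $a_1+a_2\le2$ on $\mathcal A_1$. The uniform input gives $a=(1,1)$. Hence $C^{(1)}=1$.

Now send four fair bits $(A,A',B_1,B_2)$ over two channel uses as
\[
X_1=(A,A',B_1),\qquad X_2=(A',A,B_2).
\]
Each legitimate receiver sees $A$ and $A'$ directly, and then recovers $B_1$ and $B_2$. The wiretapper sees the same bit twice with probability $1/2$, so it learns $3/2$ bits on average. Repeating this map gives a deterministic code of rate 2, zero error and equivocation rate $(4-3/2)/2=5/4$. It also gives $C^{(2)}\ge5/4$, and $C_s\ge C^{(2)}$ by \cite[Theorem 1]{chia}.

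For the converse, let $Z'$ reveal each of $X_a$ and $X_b$ independently with probability $1/2$. Then
\[
I(X;Z')=\tfrac14\left[H(X_a)+H(X_b)+H(X_a,X_b)\right]\le I(X;Z),
\]
so \eqref{hybrid} gives $I(\mathbf X;\mathbf Z)\ge I(\mathbf X;\mathbf Z')$ on every block.

By the chain rule, revealing each coordinate of a sequence independently with probability $1/2$ reveals, on average, at least half of its entropy given any other variable. Let $\mathbf X_b'$ denote the revealed part of $\mathbf X_b$, and condition all entropies on the revealed positions. Applying this fact first to $\mathbf X_a$ and then to $\mathbf X_b$, we obtain
\begin{align*}
I(\mathbf X;\mathbf Z')&\ge H(\mathbf X_b')+\tfrac12H(\mathbf X_a|\mathbf X_b')\\
&=\tfrac12H(\mathbf X_b')+\tfrac12H(\mathbf X_a)+\tfrac12H(\mathbf X_b'|\mathbf X_a)\\
&\ge\tfrac14\left[H(\mathbf X_a)+H(\mathbf X_b)+H(\mathbf X_a,\mathbf X_b)\right].
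\end{align*}
Therefore, for every distribution on $\mathcal X^n$,
\[
n(a_1+a_2)\le H(\mathbf X_a)+H(\mathbf X_b)+2n-2I(\mathbf X;\mathbf Z')\le2n+\tfrac12I(\mathbf X_a;\mathbf X_b)\le\tfrac52n.
\]
By Theorem \ref{thm1}(b), $C_s\le5/4$, which completes the proof.

\end{document}
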